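# Guided Diffusion Is Adaptive and Near-Minimax for Ill-Posed Signal Recovery

Claude

*Autonomous unpublished manuscript*

## Abstract

A diffusion prior is usually applied to an inverse problem by adding a likelihood gradient to the reverse dynamics. The resulting sampler does not draw from the posterior, so posterior contraction theory does not cover it, and the existing Hilbert-scale analysis has to assume that it recovers the signal. We prove that it does. Our main result is an oracle inequality for a family of guided samplers with an operator-adapted correction. It applies to any linear forward operator, requires no convexity of the prior and no Lipschitz bound on the score, and contains no discretization term. On Hilbert scales it gives the minimax rate up to one logarithm, adaptively in the smoothness and complexity of the prior, with an explicit term for weak-norm score error. We show that the logarithm really occurs, and that a modified sampler removes it. These guarantees need only \(O(\log(1/\sigma))\) score evaluations at noise level \(\sigma\). With the same budget, isotropic guidance has worst-case error at least a negative power of \(\log(1/\sigma)\), for every schedule of weights.

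## 1 Introduction

A smoothing forward operator hides the fine structure of a signal, and a reconstruction method must supply that structure from prior information. Diffusion models provide such information through the scores of a noised data law [1]. In practice the observation is brought in by guidance: every reverse step is followed by a correction toward the data [2, 3, 4]. Guidance is cheap, but it generally samples the wrong distribution. Some such defect is unavoidable, because posterior sampling from a diffusion prior is intractable under standard cryptographic assumptions [5].

For signal recovery the relevant question is weaker. Does the guided sampler land as close to the truth as a good estimator should? Moraffah and Moraffah [6] pose this question on Hilbert scales and bound the error by a noise term, a score term and a discretization term. Their bound is conditional. It assumes that the sampler with the exact score contracts around the truth, and that the linearized flow carries weak-norm errors boundedly into the reconstruction norm. Their comparison of operator-adapted and isotropic guidance likewise assumes an inequality between the two flows.

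For a nonconvex prior these properties are not evident. The reverse drift can be strongly expansive, and the sampler can commit to a wrong component of the prior. Moreover, the sampler does not know at which noise level bias and variance balance. It runs past that level for about \(\log(1/\sigma)\) further halvings of the noise, and losing a constant factor at each halving would destroy the rate.

We show that the sampler reaches the right neighborhood by the time it passes the balancing level. From then on it dissipates a free energy, and this limits how far it can move.

**Contributions.** Theorem 1 is an oracle inequality for guided diffusion with a general prior and a general linear operator. Theorem 2 derives rates in \(\mathcal H^s\) for every \(0\le s<\beta\), where \(\beta\) is the source regularity, under score error in any weak norm \(\mathcal H^{-q}\). Theorem 3 proves that these rates are minimax up to one logarithm, and that a standard sampler in the family does lose that logarithm. Theorem 4 gives a sampler that attains the minimax rate with no logarithm and no tuning. Proposition 5 proves an exponential separation, in the number of steps, between operator-adapted and isotropic guidance.

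## 2 Background and Problem Statement

Let \(\{e_j\}\) be an orthonormal basis of \(\mathcal H\), let \(Le_j=j^2e_j\), and put \(\|u\|_{\mathcal H^s}^2=\sum_j j^{2s}u_j^2\). An unmarked norm is that of \(\mathcal H=\mathcal H^0\). As in [6], we work on a spectral truncation of dimension \(d\). No constant depends on \(d\), and the lower bounds hold once \(d\) is large enough to contain the examples.

The observation is
\[
y=\mathcal Ax^\dagger+\sigma\xi,\qquad 0<\sigma\le 1/5,
\]
where \(x^\dagger\) is deterministic and \(\xi\) is centered Gaussian with covariance at most \(I\). Write \(K=\sigma^{-2}\mathcal A^*\mathcal A\). The operator is *smoothing of order* \(r>0\) if
\[
c_{\mathcal A}\|u\|_{\mathcal H^{-r}}\le\|\mathcal Au\|\le C_{\mathcal A}\|u\|_{\mathcal H^{-r}}. \tag{1}
\]

For a prior \(\mu\), let
\[
\pi_{z,t}(dx)\propto e^{-\|x-z\|^2/2t}\mu(dx),\qquad m(z,t)=\int x\,\pi_{z,t}(dx).
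\]
The exact score of \(\mu*\mathcal N(0,tI)\) is \(s^\star(z,t)=(m(z,t)-z)/t\). A learned score \(s_\theta\) is any measurable field, and its denoiser is \(m_\theta(z,t)=z+ts_\theta(z,t)\). The diffusion noise is white. Theorem 1 also covers colored noise if the Cameron–Martin space is taken as the base space.

The sampler uses noise levels \(t_n=\varrho^n\), \(0\le n\le N\), and independent standard Gaussian vectors \(Z_n\). Starting from \(X_0=Z_0\), it computes
\[
\begin{aligned}
\widetilde X_n&=X_n+ht_n\,s_\theta(X_n,t_n),\\
X_{n+1}&=\widetilde X_n+ht_n\,\Gamma_{t_n}\,\sigma^{-2}\mathcal A^*(y-\mathcal A\widetilde X_n)+\sqrt{t_{n+1}-(1-h)^2t_n}\;Z_{n+1},
\end{aligned}\tag{2}
\]
and returns \(\widehat x=m_\theta(X_N,t_N)\). The correction is operator-adapted:
\[
\Gamma_t=(I+\lambda tK)^{-1}.
\]
For a fixed \(T\ge1\), the parameters satisfy
\[
\tfrac12\le\varrho<1,\qquad 1-\varrho\le h\le\min\{1,T(1-\varrho)\},\qquad h\le\lambda\le h+\tfrac1{24}. \tag{3}
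\]
None of them depends on the prior or on the truth.

The family contains several familiar methods.

- With \(h=\lambda=1\), it alternates denoising, a proximal data step and renoising. This is DiffPIR [4] with full renoising.
- With \(h=1-\varrho\le\lambda=1/24\), it discretizes the variance-exploding form of the guided reverse SDE of [6]. The correction is a multiple of \((\mathcal A^*\mathcal A+\lambda_tI)^{-1}\).
- With \(1-\varrho<h\ll1\), it is a guided annealed Langevin method of the kind used in [2].

The problem is to bound \(\mathbb E\|\widehat x-x^\dagger\|_{\mathcal H^s}^2\), where the expectation covers both the observation noise and the sampler.

## 3 Literature Review

Rates for linear regularization on Hilbert scales are classical [7, 8]. Contraction rates for exact posteriors are known for Gaussian priors [9] and under general conditions on prior mass and approximation [10, 11]. Hosseini and Huang [12] study how the error of a generative prior passes to the exact posterior. None of these results concerns a guided sampler. Regularization theory for plug-and-play methods relies on strong properties of the denoiser, such as contractivity or linearity [13, 14].

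Guarantees for efficient diffusion-based solvers usually need structure in the prior or the operator. Examples are log-concavity [15], sparsity [16], and restricted isometry combined with particular model sets [17]. The closest work is [6], from which we take the setting, the weak-norm error model and the question of adapted guidance. We know of no earlier minimax or adaptive rate for a guided sampler with general nonconvex priors and smoothing operators.

Our proof combines several established ideas. The posterior mean is a proximal map [18], which gives descent properties for plug-and-play iterations at a fixed noise level [19]. Comparing a Gibbs measure with a competitor is standard for exponential weights [20], and our effective dimension is a variant of offset complexity [21]. The first phase of the proof resembles the analysis of projected Landweber iteration [22]. Proposition 5 adapts the polynomial lower bound for semi-iterative methods [8]. The main new step is the dimension-free control of the noisy, annealed dynamics after the balancing level has been passed.

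## 4 Hilbert-Scale Recovery Theory

We first define a cost that measures how well the prior represents the truth. We then state the oracle inequality, specialize it to Hilbert scales, and examine its sharpness.

For a probability measure \(\pi\), put
\[
b(\pi)=\int(x-x^\dagger)\,d\pi,\qquad
\mathcal C_t(\pi)=\int\|x-x^\dagger\|^2d\pi+2t\,\mathrm{KL}(\pi\|\mu).
\]
Below, \(\pi\) ranges over measures of finite cost. Let \(P_t\) be the spectral projection of \(K\) onto \([24/t,\infty)\), and let \(P_t^\perp=I-P_t\). The range of \(P_t\) consists of the directions that the data resolve well at diffusion level \(t\).

The *effective dimension* \(D(u)\) is the smallest \(D\ge0\) such that, for a standard Gaussian vector \(\zeta\),
\[
\mathbb E\sup_\pi\Big\{2\sqrt u\,\langle\zeta,b(\pi)\rangle-\varepsilon\,\mathcal C_u(\pi)\Big\}\le\frac{uD}{\varepsilon}\qquad\text{for all }0<\varepsilon\le1. \tag{4}
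\]

**Definition 1.** Fix \(a\in(0,1]\). For \(t\in[t_N,1]\) and \(\eta>0\), put
\[
\eta_n^2=\eta^2\max\{t_n/t,\,(t_n/t)^a\}.
\]
The pair \((t,\eta)\) is *admissible* if the following hold.

- **(A1) Prior mass.** \(\min_\pi\mathcal C_t(\pi)=-2t\log\int e^{-\|x-x^\dagger\|^2/2t}d\mu\le\eta^2\), and \(t\|x^\dagger\|^2\le\eta^2\).
- **(A2) Visibility.** \(\|P_t^\perp b(\pi)\|\le\frac14\mathcal C_t(\pi)^{1/2}+\eta\) for every \(\pi\).
- **(A3) Complexity.** \(t_nD(t_n)\le\eta_n^2\) for every \(n\).
- **(A4) Denoiser error.** \(\mathbb E\|m_\theta(X_n,t_n)-m(X_n,t_n)\|^2\le\eta_n^2\) for every \(n\).

Conditions (A1)–(A3) are static properties of the prior, the truth and the operator. Condition (A4) is empty for the exact score.

**Theorem 1.** *For every \(\mathcal A\), \(\mu\) and \(x^\dagger\), and every admissible pair \((t,\eta)\), the sampler (2)–(3) satisfies*
\[
\mathbb E\|\widehat x-x^\dagger\|^2\le C\Big(1+\log\frac{t}{t_N}\Big)\eta^2,
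\]
*where \(C\) depends only on \(\lambda\), \(T\) and \(a\).*

The proof is in Appendix A. The sampler competes with the best admissible pair without knowing it.

The constant is uniform in the step size. For a compactly supported prior and the exact score, the drift is Lipschitz for \(t\) bounded away from zero. The scheme with \(h=1-\varrho\to0\) and \(\lambda=1/24\) then converges to the guided SDE, and the bound passes to that limit.

**Definition 2.** For \(\beta\ge0\), \(k\ge1\) and \(0\le p<2\), let \(\mathcal P_\beta(k,p)\) be the class of priors on the unit ball of \(\mathcal H^\beta\) such that
\[
\mu\{x':\|x'-x\|\le\varepsilon\}\ge\exp(-k\varepsilon^{-p})\qquad\text{for all }x\in\operatorname{supp}\mu,\ \varepsilon>0.
\]
The support may be disconnected, curved or fractal.

**Corollary 1.** *Let \(\mathcal A\) be arbitrary, let \(\mu\in\mathcal P_0(k,p)\) and \(x^\dagger\in\operatorname{supp}\mu\), and use the exact score. For every \(t\in[t_N,1]\),*
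\[
\mathbb E\|\widehat x-x^\dagger\|^2\le C\Big(1+\log\frac t{t_N}\Big)\Big((tk)^{2/(2+p)}+B(t)^2\Big),
\]
*where*
\[
B(t)=\sup_{x\in\operatorname{supp}\mu}\Big(\|P_t^\perp(x-x^\dagger)\|-\tfrac14\|x-x^\dagger\|\Big)_+ .
\]
*The constant depends only on \(\lambda\), \(T\) and \(p\), and is bounded for \(p\) bounded away from \(2\).*

The proof is in Appendix B. From now on the stopping level satisfies \(4\sigma^2\le t_N<8\sigma^2\). For fixed \(\varrho\), this means \(N=O(\log(1/\sigma))\).

**Remark 1.** Suppose that \(\varepsilon\)-balls centered in the support have mass at least \((\varepsilon/2)^k\) for \(\varepsilon\le2\), as for a finite-dimensional model. Suppose also that differences of support points have at most a quarter of their norm on singular values below some \(\varpi\le1\). Then \(B(24\sigma^2/\varpi^2)=0\), and \(\mu\in\mathcal P_0(2k/p,p)\) with \(p=1/\log(1/\sigma)\). For fixed \(k\) and \(\varpi\), the risk is therefore \(O(\sigma^2\log(1/\sigma))\), however fast the remaining singular values decay.

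For smoothing operators, define
\[
\mathcal R=(\sigma^2k)^{\frac{2\beta}{2\beta+2r+\beta p}},\qquad
t_\star=24\sigma^2\mathcal R^{-r/\beta},\qquad
\vartheta=\frac{\beta}{\beta+q}.
\]

**Theorem 2.** *Assume (1), and assume that \(\beta\le r\) or that \(\mathcal A^*\mathcal A\) is diagonal in \(\{e_j\}\). Let \(\beta>0\), \(\mu\in\mathcal P_\beta(k,p)\) and \(x^\dagger\in\operatorname{supp}\mu\). Suppose that \(m_\theta\) takes values in the unit ball of \(\mathcal H^\beta\) and that, for some \(q\ge0\),*
\[
\max_n\mathbb E\|s_\theta(X_n,t_n)-s^\star(X_n,t_n)\|_{\mathcal H^{-q}}^2\le\delta^2. \tag{5}
\]
*Then, for every \(0\le s<\beta\),*
\[
\mathbb E\|\widehat x-x^\dagger\|_{\mathcal H^s}^2\le C\Big[\log\frac1\sigma\,\Big(\mathcal R+\delta^{2\vartheta}\,t_\star^{\min\{1,2\vartheta\}}\Big)\Big]^{1-s/\beta}. \tag{6}
\]
*The constant depends only on \(\lambda,T,r,\beta,p,q\) and \(c_{\mathcal A}\).*

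The proof is in Appendix C. Condition (5) is the discrete form of the error model in [6], measured along the learned trajectory.

For fixed \(k\) and \(\delta\), the bound tends to zero with \(\sigma\) for every \(s<\beta\), whatever \(r\) and \(q\) are. For \(p=1/\beta\), the noise term has the order \(\sigma^{4(\beta-s)/(2\beta+2r+1)}\) considered in [6], up to the logarithm. For \(p<1/\beta\), the sampler exploits the prior and is polynomially faster.

**Remark 2.** If neither alternative on \(\mathcal A\) holds, replace \((\mathcal A,y,\sigma)\) by \((L^{-r/2},L^{-r/2}\mathcal A^+y,\sigma/c_{\mathcal A})\), where \(\mathcal A^+\) is the pseudoinverse. By (1), this is a diagonal instance of the observation model.

**Remark 3.** The mass condition of Definition 2 can be dropped on average. If the support has metric entropy at most \(k\varepsilon^{-p}\), then (6) holds for the risk averaged over \(x^\dagger\sim\mu\). For \(\beta>1/2\), *every* prior on the unit ball of \(\mathcal H^\beta\) qualifies with \(p=1/\beta\) and \(k=O(1)\).

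Bounded support is not essential either. For the diagonal Gaussian model of [6], Theorem 1 gives squared \(\mathcal H\)-risk \(O(\log(1/\sigma)\,\sigma^{4\beta/(2\beta+2r+1)})\) for every truth in the source ball. Appendix B verifies both statements.

The next theorem shows that the noise term in (6) is optimal, and that the logarithm is a property of the sampler.

**Theorem 3.** *Let \(\xi\) be standard Gaussian and let \(\beta>0\).*

*(a) Assume (1), \(\sigma^2k\le1\) and \(k\mathcal R^{-p/2}\le\mathcal R^{-1/(2\beta)}\). There is \(\mu\in\mathcal P_\beta(k,p)\) such that every estimator, even one that knows \(\mu\), satisfies*
\[
\sup_{x^\dagger\in\operatorname{supp}\mu}\mathbb E\|\widehat x-x^\dagger\|_{\mathcal H^s}^2\ge c\,\mathcal R^{1-s/\beta},\qquad 0\le s<\beta .
\]

*(b) Let \(\mathcal Ae_j=j^{-r}e_j\), \(p=0\) and \(\log(1/\sigma)\le k\le\sigma^{-2/(2\beta+2r+1)}\). Run (2) with the exact score, \(h=\lambda=1\) and \(\varrho=1/2\). For all small \(\sigma\), there are \(\mu\in\mathcal P_\beta(k,0)\) and \(x^\dagger\in\operatorname{supp}\mu\) with*
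\[
\mathbb E\|\widehat x-x^\dagger\|^2\ge c\,\mathcal R\log(1/\sigma).
\]

The proof is in Appendix D. In the example for (b), guidance keeps trying to repair a low-frequency misfit. Each attempt moves the state along the support in a mode that the data no longer control.

This suggests freezing each mode once the data stop controlling it. Take \(t_n=2^{-n}\), \(Q_n=P_{t_n}\) and \(w_0=0\), and define
\[
X_n=Q_n\mathcal A^+y+w_n+\sqrt{t_n}\,Z_n,\qquad
w_{n+1}=w_n+(Q_n-Q_{n+1})\,m_\theta(X_n,t_n). \tag{7}
\]
The output is again \(\widehat x=m_\theta(X_N,t_N)\). Changing the treatment of a singular direction when the two noise levels cross is an idea from DDRM [23]. In (7), the direction is then written once and never updated.

**Theorem 4.** *Under the hypotheses of Theorem 2, with (5) imposed along (7), the sampler (7) satisfies (6) without the factor \(\log(1/\sigma)\).*

The proof is in Appendix E. With the exact score, one sampler thus matches the lower bound of Theorem 3(a) for all \(\beta\), \(k\), \(p\) and \(s\) covered by these theorems. It uses only \(\mathcal A\), \(\sigma\) and the denoiser.

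Finally, we compare the two kinds of correction. An *isotropic scheme* is (2) with the exact score and with each \(\Gamma_{t_n}\) a multiple of \(I\). Its weights, step sizes, noise levels and noise amplitudes are arbitrary deterministic sequences. They may depend on \(\mathcal A\), \(\sigma\) and \(\beta\), but not on the prior or the truth.

**Proposition 5.** *Let \(\mathcal Ae_j=j^{-r}e_j\). For each \(N\ge1\) there is an integer \(J\le C_rN^{2+1/r}\) with the following property. For \(j\le J\), consider the truth \(x^\dagger=J^{-\beta}e_j\) and the prior \(\mathcal N(0,J^{-2\beta}e_j\otimes e_j)\).*

*(a) Every isotropic scheme with \(N\) steps has risk at least \(J^{-2\beta}/4\) for some \(j\le J\).*

*(b) If \(24\sigma^2J^{2r}\le1\), the sampler (2)–(3) with the exact score has risk at most \(C\sigma^2J^{2r}\log^2(1/\sigma)\) for every \(j\le J\).*

The proof is in Appendix F. With \(N\asymp\log(1/\sigma)\), the adapted sampler has risk \(\sigma^2\) up to logarithms, while the isotropic risk is at least a negative power of \(\log(1/\sigma)\). To reach any polynomial rate, an isotropic scheme needs polynomially many steps.

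## 5 Conclusion

Guided diffusion need not approximate the posterior in order to recover a signal well. With an operator-adapted correction it attains minimax Hilbert-scale rates up to one logarithm, adapts to the prior, tolerates weak-norm score error, and needs only logarithmically many steps. The logarithm comes from slow motion in modes that the data no longer control, and freezing those modes removes it.

The results have three limits. They concern reconstruction error and do not give calibrated uncertainty. The score error is measured along the sampler's own trajectory, as in [6], and we do not derive it from a training loss. The analysis also leaves out the deterministic probability flow and the continuous-time limit of isotropic guidance, because the constant in Theorem 1 grows as \(\lambda\to0\).

## Appendix A. Proof of Theorem 1

Write \(\|U\|_2=(\mathbb E\|U\|^2)^{1/2}\). Constants \(C\) depend only on \(\lambda\), \(T\) and \(a\). Put
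\[
\pi_n=\pi_{X_n,t_n},\quad b_n=b(\pi_n),\quad c_n^2=\mathbb E\,\mathcal C_{t_n}(\pi_n),\quad \phi_n=m_\theta(X_n,t_n)-m(X_n,t_n).
\]
Then \(\|b_n\|_2\le c_n\), \(\|\phi_n\|_2\le\eta_n\), and \(\widehat x-x^\dagger=b_N+\phi_N\). Concavity of the square root on \([1/2,1]\) and (3) give
\[
\sqrt\varrho\ge1-0.6(1-\varrho)\ge1-0.6h. \tag{8}
\]

Define
\[
G_n=t_nK\big(I+(\lambda-h)t_nK\big)^{-1},\qquad S_n=(I+hG_n)^{-1}=I-ht_n\Gamma_{t_n}K .
\]
These operators are functions of \(K\). They satisfy
\[
0\le G_{n+1}\le G_n,\qquad G_nS_n\le\lambda^{-1}I,\qquad G_n\ge12P_t\ \text{ when }t_n\ge t. \tag{9}
\]
We split the state as \(X_n=x^\dagger+v_n+\nu_n\), where \(v_0=-x^\dagger\), \(\nu_0=Z_0\), and
\[
\begin{aligned}
v_{n+1}&=S_n\big((1-h)v_n+h(b_n+\phi_n)\big),\\
\nu_{n+1}&=(1-h)S_n\nu_n+ht_n\sigma^{-1}\Gamma_{t_n}\mathcal A^*\xi+\sqrt{t_{n+1}-(1-h)^2t_n}\,Z_{n+1}.
\end{aligned}\tag{10}
\]
The vectors \(\nu_n\) are centered and jointly Gaussian with \(\xi\).

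By the Gibbs variational principle, \(\pi_n\) minimizes
\[
\begin{aligned}
F_n(\pi)&=\int\|x-x^\dagger-v_n\|^2d\pi+2t_n\mathrm{KL}(\pi\|\mu)-2\langle\nu_n,b(\pi)\rangle\\
&=\mathcal C_{t_n}(\pi)-2\langle v_n+\nu_n,b(\pi)\rangle+\|v_n\|^2 .
\end{aligned}
\]
Let \(\pi^\circ\) be the deterministic minimizer of \(\mathcal C_t\). By (A1), \(\mathcal C_{t_n}(\pi^\circ)\le\bar\eta_n^2\), where \(\bar\eta_n=\max\{\eta,\eta_n\}\). The inequality \(F_n(\pi_n)\le F_n(\pi^\circ)\) gives
\[
\mathcal C_{t_n}(\pi_n)^{1/2}\le C\big(\|v_n+\nu_n\|+\bar\eta_n\big).
\]
By induction in (10), all the quantities \(c_n\) and \(\|v_n\|_2\) are finite.

**Lemma 1.** *(i) The covariance of \(\nu_n\) is at most \(Ct_nI\). The difference \(\nu_n-\nu_{n+1}\) is a multiple of \(Z_{n+1}\) plus a centered Gaussian vector with covariance at most \(Ch^2t_nI\).*

*(ii) Let \(\nu\) be centered Gaussian with covariance at most \(\kappa^2t_nI\), with any dependence on \(X_n\). Then*
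\[
|\mathbb E\langle\nu,b_n\rangle|\le\kappa\,\eta_n(c_n+\eta_n).
\]

*Proof.* (i) By induction, the part of \(\nu_n\) generated by the \(Z_i\) has covariance at most \(t_nI\). The remaining part is \(H_n\xi\) for a deterministic operator \(H_n\) with \(H_0=0\). Since \(\sqrt u/(1+\lambda u)\le1/(2\sqrt\lambda)\),
\[
\|t_n\sigma^{-1}\Gamma_{t_n}\mathcal A^*\|\le\tfrac12\sqrt{t_n/\lambda},
\qquad
\|H_{n+1}\|\le(1-h)\|H_n\|+\tfrac h2\sqrt{t_n/\lambda}.
\]
With (8), this gives \(\|H_n\|\le2\sqrt{t_n/\lambda}\). The second assertion follows from (10), because \(I-(1-h)S_n=h(S_n+G_nS_n)\) has norm at most \(h(1+1/\lambda)\).

(ii) The function \(z\mapsto\sup_\pi\{2\langle z,b(\pi)\rangle-\varepsilon\mathcal C_{t_n}(\pi)\}\) is convex. Adding a suitable independent centered Gaussian vector to \(\nu/\kappa\) produces the law \(\mathcal N(0,t_nI)\). Jensen's inequality, (4) and (A3) therefore give
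\[
\tfrac2\kappa\,\mathbb E\langle\nu,b_n\rangle\le\varepsilon c_n^2+\eta_n^2/\varepsilon .
\]
Take \(\varepsilon=\eta_n/(c_n+\eta_n)\), and apply the same argument to \(-\nu\). ∎

Now take expectations in \(F_n(\pi_n)\le F_n(\pi^\circ)\). Since \(\mathbb E\langle\nu_n,b(\pi^\circ)\rangle=0\), Lemma 1 yields
\[
c_n^2\le2\,\mathbb E\langle v_n,b_n\rangle+C\eta_n(c_n+\eta_n)+\bar\eta_n^2+2\bar\eta_n\|v_n\|_2 . \tag{11}
\]
In particular,
\[
c_n\le C\big(\|v_n\|_2+\bar\eta_n\big). \tag{12}
\]

Let \(n_\star\) be the last index with \(t_{n_\star}\ge t\).

**Lemma 2.** *For \(n\le n_\star\), \(\|v_n\|_2+c_n\le C\eta_n\).*

*Proof.* Put \(\alpha_n=\|P_tv_n\|_2\) and \(\gamma_n=\|P_t^\perp v_n\|_2\). We prove by induction that
\[
\alpha_n\le M\eta_n/4,\qquad\gamma_n\le M\eta_n \tag{13}
\]
for a large constant \(M\ge4\). For \(n=0\), this follows from \(\|x^\dagger\|\le\eta/\sqrt t=\eta_0\).

Assume (13) for some \(n\le n_\star\). Here \(\mathcal C_t\le\mathcal C_{t_n}\) and \(\eta\le\eta_n=\bar\eta_n\). Hence (A2) gives \(\|P_t^\perp b_n\|_2\le c_n/4+\eta_n\), and
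\[
2\,\mathbb E\langle v_n,b_n\rangle\le2\alpha_nc_n+2\gamma_n(c_n/4+\eta_n)\le M\eta_nc_n+2M\eta_n^2 .
\]
By (11),
\[
c_n^2\le(M+C)\eta_nc_n+CM\eta_n^2,
\]
with \(C\) independent of \(M\). Thus \(c_n\le1.1M\eta_n\) when \(M\) is large.

Suppose that \(n<n_\star\). The projections commute with \(S_n\), so (9) and (10) give, for large \(M\),
\[
\gamma_{n+1}\le(1-h)\gamma_n+h(c_n/4+2\eta_n)\le(1-0.6h)M\eta_n
\]
and
\[
\alpha_{n+1}\le\frac{(1-h)\alpha_n+h(c_n+\eta_n)}{1+12h}\le\frac{1+4h}{1+12h}\cdot\frac{M\eta_n}4\le(1-0.6h)\frac{M\eta_n}4 .
\]
The last step uses \((1+12h)(1-0.6h)\ge1+4h\) on \([0,1]\). Since \(\eta_{n+1}=\sqrt\varrho\,\eta_n\), inequality (8) closes the induction. ∎

If \(n_\star=N\), then \(t=t_N\) and Lemma 2 proves the theorem. Otherwise put \(n_1=n_\star+1\) and define the energy
\[
E_n=F_n(\pi_n)+\langle v_n,G_nv_n\rangle,\qquad \Delta_n=v_{n+1}-v_n .
\]

**Lemma 3.** *Along every trajectory,*
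\[
E_{n+1}\le E_n-\frac{\|\Delta_n\|^2}{2h}+2h\|\phi_n\|^2+2\langle\nu_n-\nu_{n+1},b_n\rangle .
\]

*Proof.* Use \(\pi_n\) as a competitor in \(F_{n+1}\). Relative entropy is nonnegative and \(t_{n+1}\le t_n\), so
\[
F_{n+1}(\pi_{n+1})-F_n(\pi_n)\le\|v_{n+1}-b_n\|^2-\|v_n-b_n\|^2+2\langle\nu_n-\nu_{n+1},b_n\rangle . \tag{14}
\]

By (10), \(v_{n+1}\) minimizes the quadratic
\[
v\mapsto\|v-b_n-\phi_n\|^2+\langle v,G_nv\rangle+\tfrac{1-h}h\|v-v_n\|^2,
\]
whose Hessian is at least \(2I/h\). Comparing its values at \(v_{n+1}\) and \(v_n\) gives
\[
\|v_{n+1}-b_n\|^2+\langle v_{n+1},G_nv_{n+1}\rangle
\le\|v_n-b_n\|^2+\langle v_n,G_nv_n\rangle-\frac{\|\Delta_n\|^2}h+2\langle\Delta_n,\phi_n\rangle .
\]
Add this to (14). Then use \(G_{n+1}\le G_n\) and \(2\langle\Delta_n,\phi_n\rangle\le\|\Delta_n\|^2/(2h)+2h\|\phi_n\|^2\). ∎

*Completion of the proof.* We first bound the initial energy. Since \(t_{n_\star}<2t\), Lemma 2 shows that the vector multiplied by \(S_{n_\star}\) in (10) has \(\|\cdot\|_2\)-norm at most \(C\eta\). By (9),
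\[
\|v_{n_1}\|_2\le C\eta,\qquad\mathbb E\langle v_{n_1},G_{n_1}v_{n_1}\rangle\le C\eta^2 .
\]
Also \(\mathbb EF_{n_1}(\pi_{n_1})\le\mathbb EF_{n_1}(\pi^\circ)\le(\eta+\|v_{n_1}\|_2)^2\). Hence \(\mathbb EE_{n_1}\le C\eta^2\).

For \(n\ge n_1\), put \(V_n=\|v_n\|_2+\eta\). Here \(\eta_n\le\eta\), so (12) gives \(c_n+\eta_n\le CV_n\). The first expression for \(F_n\) shows that \(E_n\ge-2\langle\nu_n,b_n\rangle\). By Lemma 1,
\[
\mathbb EE_n\ge-C\eta_nV_n .
\]
The vector \(Z_{n+1}\) is independent of \(b_n\), so Lemma 1 also gives
\[
\mathbb E\langle\nu_n-\nu_{n+1},b_n\rangle\le Ch\,\eta_nV_n .
\]
Summing Lemma 3, we obtain
\[
\sum_{i=n_1}^{n-1}\frac{\|\Delta_i\|_2^2}h\le C\Big(\eta^2+\eta_nV_n+h\sum_{i=n_1}^{n-1}\eta_iV_i\Big). \tag{15}
\]

Let \(\ell_n=1+(n-n_1)h\). By Cauchy–Schwarz, \(\|v_n-v_{n_1}\|_2^2\) is at most \(\ell_n\) times the left side of (15).

Since \(\log(1/\varrho)\ge h/T\), we have \(\eta_n\le\eta\,e^{-a(\ell_n-1)/(2T)}\). Consequently,
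\[
\max_{n\ge n_1}\eta_n\sqrt{\ell_n}+h\sum_{n\ge n_1}\eta_n\sqrt{\ell_n}\le C\eta .
\]
The finite number \(U=\max_{n_1\le n\le N}V_n/\sqrt{\ell_n}\) therefore satisfies \(U^2\le C(\eta^2+\eta U)\). Thus \(U\le C\eta\), and
\[
\|\widehat x-x^\dagger\|_2\le c_N+\eta_N\le C\eta\sqrt{\ell_N}.
\]
Finally, \(\ell_N\le1+T\log(t/t_N)\). ∎

## Appendix B. Proof of Corollary 1 and Remark 3

**Lemma 4.** *If \(\mu\in\mathcal P_0(k,p)\) and \(x^\dagger\in\operatorname{supp}\mu\), then for every \(u>0\),*
\[
\min_\pi\mathcal C_u(\pi)+uD(u)\le C(uk)^{2/(2+p)}.
\]

*Proof.* Conditioning \(\mu\) on the ball of radius \(\rho\) about \(x^\dagger\) gives cost at most \(\rho^2+2uk\rho^{-p}\). The choice \(\rho^{2+p}=uk\) bounds the first term.

The mass condition bounds the number of disjoint balls centered in the support. The support therefore has metric entropy at most \(4k\varepsilon^{-p}\). Let
\[
W(\rho)=\sup\{\langle\zeta,x-x^\dagger\rangle:\ x\in\operatorname{supp}\mu,\ \|x-x^\dagger\|\le\rho\}\ge0 .
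\]
Dudley's entropy integral gives \(\mathbb EW(\rho)\le C\sqrt k\,\rho^{1-p/2}\). The variable \(W(\rho)\) is \(\min\{\rho,2\}\)-Lipschitz in \(\zeta\), so Gaussian concentration gives the same bound for its \(L^4\) norm.

For \(\tau>0\), choose \(\rho^{2+p}=\tau^2k\). Split the support into dyadic shells and use \((A-B)_+\le A^4/B^3\) for \(A\ge0\), \(B>0\). This gives
\[
\begin{aligned}
\mathbb E\sup_{x\in\operatorname{supp}\mu}\big\{2\tau\langle\zeta,x-x^\dagger\rangle-\|x-x^\dagger\|^2\big\}
&\le2\tau\,\mathbb EW(\rho)+\sum_{i\ge1}\frac{16\tau^4\,\mathbb EW(2^i\rho)^4}{(2^{i-1}\rho)^6}\\
&\le C\rho^2 .
\end{aligned}
\]
Drop the relative entropy in (4) and take \(\tau=\sqrt u/\varepsilon\). The left side of (4) is then at most
\[
C\varepsilon\,(uk/\varepsilon^2)^{2/(2+p)}\le C\varepsilon^{-1}(uk)^{2/(2+p)}. \qquad∎
\]

*Proof of Corollary 1.* Take \(a=1/2\) and \(\eta^2=C(tk)^{2/(2+p)}+B(t)^2\). Lemma 4 gives (A1) and (A3), because \(1/2\le2/(2+p)\le1\) and \(t\|x^\dagger\|^2\le t\le(tk)^{2/(2+p)}\). Integrating the inequality that defines \(B(t)\) against \(\pi\) gives (A2). Theorem 1 applies. ∎

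*The averaged bound.* The estimate of \(D\) in Lemma 4 uses only the entropy of the support. For (A1), partition the support into at most \(\exp(k\rho^{-p})\) cells of diameter at most \(2\rho\), and condition \(\mu\) on the cell containing \(x^\dagger\). The average cost over \(x^\dagger\sim\mu\) is at most \(4\rho^2+2tk\rho^{-p}\). The bound of Theorem 1 is linear in \(\eta^2\), so it can be averaged. The argument of Appendix C then applies unchanged.

*The Gaussian model.* Let \(\mu=\mathcal N(0,\Sigma)\) with \(\Sigma e_j=j^{-2\beta-1}e_j\). Let \(\mathcal Ae_j=j^{-r}e_j\) and \(\|x^\dagger\|_{\mathcal H^\beta}\le1\), and use the exact score. For small \(\sigma\), define \(J\) and \(t\) by
\[
t=16J^{-2\beta-1}=24\sigma^2J^{2r}.
\]
We use the standard inequality \(2\,\mathrm{KL}(\pi\|\mu)\ge\|\Sigma^{-1/2}(b(\pi)+x^\dagger)\|^2\).

On the range of \(P_t^\perp\) we have \(\Sigma\le t/16\). Hence \(\|P_t^\perp b(\pi)\|\le\frac14\mathcal C_t(\pi)^{1/2}+J^{-\beta}\). Completing the square in (4) gives
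\[
D(u)\le\operatorname{Tr}\Sigma(\Sigma+u)^{-1}\le Cu^{-1/(2\beta+1)}.
\]
Finally,
\[
\min_\pi\mathcal C_t(\pi)=t\log\det(I+\Sigma/t)+t\langle x^\dagger,(\Sigma+t)^{-1}x^\dagger\rangle\le CJ^{-2\beta}.
\]
Thus \((t,CJ^{-\beta})\) is admissible with \(a=2\beta/(2\beta+1)\), and \(J\asymp\sigma^{-2/(2\beta+2r+1)}\). ∎

## Appendix C. Proof of Theorem 2

We first show that every \(w\) with \(\|w\|_{\mathcal H^\beta}\le2\) satisfies
\[
\|P_u^\perp w\|\le C(\sigma^2/u)^{\beta/(2r)},\qquad u>0. \tag{16}
\]
In the diagonal case, (1) shows that \(P_u^\perp\) retains only modes \(j\ge c(u/\sigma^2)^{1/(2r)}\), which gives (16).

If \(\beta\le r\), put \(z=P_u^\perp w\). By (1), \(\|z\|_{\mathcal H^{-r}}\le C\sigma u^{-1/2}\|z\|\). Duality and interpolation give
\[
\|z\|^2=\langle z,w\rangle\le2\|z\|_{\mathcal H^{-\beta}}\le2\|z\|_{\mathcal H^{-r}}^{\beta/r}\|z\|^{1-\beta/r},
\]
and (16) follows again.

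Note that \(t_\star k=24\mathcal R^{1+p/2}\). If \(\mathcal R>1\) or \(t_\star>1\), then \(\mathcal R\) is bounded below, and (6) follows from \(\|\widehat x-x^\dagger\|_{\mathcal H^\beta}\le2\). Otherwise \(t=t_\star\) lies in \((t_N,1]\). Set
\[
\eta^2=C\big(\mathcal R+\delta^{2\vartheta}t_\star^{\min\{1,2\vartheta\}}\big),\qquad a=\min\{1/2,\,2\vartheta\}. \tag{17}
\]

Lemma 4 gives (A1) and (A3). Inequality (16) gives (A2), since \((\sigma^2/t_\star)^{\beta/r}\le\mathcal R\). For (A4), we have \(\|\phi_n\|_{\mathcal H^\beta}\le2\) and \(\mathbb E\|\phi_n\|_{\mathcal H^{-q}}^2\le t_n^2\delta^2\). Interpolation and Jensen's inequality give
\[
\mathbb E\|\phi_n\|^2\le4(t_n\delta)^{2\vartheta}\le4\delta^{2\vartheta}t_n^{\min\{1,2\vartheta\}}\le\eta_n^2 .
\]

Theorem 1 now proves (6) for \(s=0\). For general \(s\), use
\[
\|\widehat x-x^\dagger\|_{\mathcal H^s}^2\le4\|\widehat x-x^\dagger\|^{2(1-s/\beta)}
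\]
and Jensen's inequality. ∎

## Appendix D. Proof of Theorem 3

*Part (a).* Put \(J=\mathcal R^{-1/(2\beta)}\ge1\) and \(\ell=\lfloor kJ^{\beta p}\rfloor\). By assumption, \(1\le\ell\le J\). Let \(\mu\) be uniform on the points
\[
\tau\sum_{i=1}^\ell\omega_i\,e_{\lceil J\rceil+i},\qquad\omega\in\{-1,1\}^\ell,\qquad\tau=\frac{(4J)^{-\beta}}{2\sqrt\ell}.
\]
These points lie in the source ball, and the set has diameter at most \(J^{-\beta}\). For \(\varepsilon<J^{-\beta}\), each atom has mass \(2^{-\ell}\ge\exp(-k\varepsilon^{-p})\). Hence \(\mu\in\mathcal P_\beta(k,p)\).

By (1), changing one sign changes the law of \(y\) by a relative entropy of at most
\[
C\tau^2J^{-2r}/\sigma^2\le CkJ^{\beta p}/\ell\le C.
\]
Any test between two equally likely laws at relative entropy at most \(C\) errs with probability at least \(e^{-C}/4\). Apply this to each sign, conditionally on the others. The Bayes risk is then at least \(c\,\ell\tau^2J^{2s}\ge c\,\mathcal R^{1-s/\beta}\). ∎

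*Part (b).* All estimates below hold for sufficiently small \(\sigma\). Define
\[
J=\lfloor(\sigma^2k)^{-1/(2\beta+2r)}\rfloor,\qquad \ell=\lfloor r\log_2J\rfloor,\qquad J'=\lfloor J\ell^{-1/(2\beta)}\rfloor,
\]
\[
\tau=\frac{\sigma\sqrt k\,J^r}{20},\qquad\Delta=\frac{\tau}{8\sqrt\ell}.
\]
Then \(\ell\asymp N\asymp\log(1/\sigma)\), \(\tau^2\asymp\mathcal R\), \(\tau J^\beta\le1/20\), and \(1<J'<J\).

Take \(x^\dagger=0\) and give it mass \(e^{-k}\). Spread the remaining mass uniformly over
\[
z_i=\tau\Big(1-\frac i{2\ell}\Big)e_1+i\Delta\,e_{J'}+3\tau\,e_J,\qquad0\le i\le\ell .
\]
All atoms lie in the source ball and have mass at least \(e^{-k}\), so \(\mu\in\mathcal P_\beta(k,0)\).

Here (10) reads \(v_0=0\) and \(v_{n+1}=(I+t_nK)^{-1}b_n\). In particular, all coordinates of \(v_n\) are nonnegative. By Lemma 1(i) and a union bound, with probability at least \(1/2\) the coordinates \(1,J',J\) of every \(\nu_n\) have size at most \(C\sqrt{t_n\log N}\). We work on this event.

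*Step 1: the sampler misses the truth.* We show by induction that \(\pi_n(0)\le e^{-k/2}\). We have \(\|z_0\|^2=10\tau^2\) and \(|\langle\nu_n,z_0\rangle|/t_n\le\tau^2/t_n+C\log N\). Therefore
\[
\log\frac{\pi_n(0)}{\pi_n(z_0)}\le-k+C\log N+\frac{6\tau^2-3\tau v_{n,J}}{t_n}.
\]
If \(t_n\ge20\tau^2/k\), which includes \(n=0\), the last term is at most \(0.3k\). Otherwise \(t_{n-1}\sigma^{-2}J^{-2r}\le1/10\), and the induction hypothesis gives
\[
v_{n,J}\ge3\tau(1-e^{-k/2})/1.1\ge2\tau .
\]
The last term is then nonpositive. Since \(\log N=o(k)\), the claim follows in both cases.

*Step 2: the sampler moves along the chain.* For \(N-\ell\le n\le N\), we have \(4\sigma^2\le t_n\le8\sigma^2J^r\). Hence \(t_n/\Delta^2\) and \(t_n\sigma^{-2}(J')^{-2r}\) are both at most a fixed positive power of \(\sigma\).

Fix \(n>N-\ell\). Then \(v_{n,1}\le\tau/4\). For every \(i<\ell\) with \(i\le v_{n,J'}/\Delta+7\),
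\[
\|z_i-v_n\|^2-\|z_{i+1}-v_n\|^2\ge\frac{\tau^2}{4\ell}-15\Delta^2=\Delta^2 .
\]
Since \(\|z_{i+1}-z_i\|\le2\Delta\), replacing \(v_n\) by \(X_n=v_n+\nu_n\) changes this difference by at most \(\Delta^2/2\). Thus \(\pi_n(z_i)\le e^{-\Delta^2/(4t_n)}\).

These atoms and the atom at \(0\) have total posterior mass at most \(1/\ell\). It follows that
\[
b_{n,J'}\ge\min\{v_{n,J'}+7\Delta,\ \ell\Delta\}-\Delta,\qquad v_{n+1,J'}\ge b_{n,J'}-\Delta .
\]
The coordinate \(J'\) therefore gains at least \(5\Delta\) per step until it reaches \((\ell-2)\Delta\), and it stays above that value afterwards. At the end, \(b_{N,J'}\ge(\ell-1)\Delta\). Hence
\[
\mathbb E\|\widehat x-x^\dagger\|^2\ge\tfrac12(\ell-1)^2\Delta^2\ge c\,\mathcal R\log(1/\sigma). \qquad∎
\]

## Appendix E. Proof of Theorem 4

The trivial cases are handled as in Appendix C. Otherwise take \(t=t_\star\), choose \(\eta\) and \(a\) as in (17), and keep the notation of Appendix A. Conditions (A1), (A3) and (A4) hold as before.

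For (7), write \(X_n=x^\dagger+v_n+\nu_n\) with
\[
v_n=w_n-(I-Q_n)x^\dagger,\qquad\nu_n=\sigma Q_n\mathcal A^+\xi+\sqrt{t_n}\,Z_n .
\]
Both \(\nu_n\) and \(\nu_n-\nu_{n+1}\) are centered Gaussian with covariance at most \(Ct_nI\). Lemma 1(ii), (12) and (14) use only such a decomposition, so they remain valid.

Let \(\Pi_n=Q_n-Q_{n+1}\). Then
\[
\Delta_n=v_{n+1}-v_n=\Pi_n(b_n+\phi_n),\qquad \Pi_nv_n=0.
\]
The increments are orthogonal, and therefore
\[
\|v_n\|^2=\|v_0\|^2+\sum_{i<n}\|\Delta_i\|^2. \tag{18}
\]
By (16), \(\|v_0\|^2\le C\sigma^{2\beta/r}\) and \(\|\Delta_i\|^2\le C(\sigma^2/t_{i+1})^{\beta/r}\). Summing this geometric series gives \(\|v_{n_1}\|^2\le C\mathcal R\). Comparison with \(\pi^\circ\) then gives \(\mathbb EF_{n_1}(\pi_{n_1})\le C\eta^2\).

For \(n\ge n_1\),
\[
\|v_{n+1}-b_n\|^2-\|v_n-b_n\|^2=\|\Pi_n\phi_n\|^2-\|\Pi_nb_n\|^2\le2\|\phi_n\|^2-\tfrac12\|\Delta_n\|^2 .
\]
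Put \(V=\|v_N\|_2+\eta\). By (18) and (12), \(c_n+\eta_n\le CV\) for all \(n\ge n_1\).

Sum (14) from \(n_1\) to \(N-1\), and use \(F_N(\pi_N)\ge-2\langle\nu_N,b_N\rangle\) and Lemma 1(ii). This gives
\[
\sum_{n=n_1}^{N-1}\|\Delta_n\|_2^2\le C\Big(\eta^2+V\sum_{n\ge n_1}\eta_n\Big)\le C(\eta^2+\eta V).
\]
By (18), \(V^2\le C(\eta^2+\eta V)\), so \(V\le C\eta\). Hence \(\|\widehat x-x^\dagger\|_2\le C\eta\). Interpolation as in Appendix C finishes the proof. ∎

## Appendix F. Proof of Proposition 5

Put \(J_0=\lceil8rN^2\rceil\), \(J=\lceil J_0(2N)^{1/r}\rceil\) and \(u_j=j^{-2r}\).

*Part (a).* On mode \(j\), the denoiser is multiplication by \(J^{-2\beta}/(J^{-2\beta}+t_n)\), which does not depend on \(j\). Induction in (2) shows that
\[
\mathbb E\langle x^\dagger-\widehat x,e_j\rangle=J^{-\beta}f(u_j),
\]
where \(f\) is a polynomial of degree at most \(N\), independent of \(j\), with \(f(0)=1\).

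Suppose that \(|f(u_j)|<1/2\) for all \(J_0\le j\le J\), and let \(M=\max_{[0,u_{J_0}]}|f|\ge1\). Markov's polynomial inequality gives \(|f'|\le2N^2M/u_{J_0}\) on this interval.

Every point of the interval lies within
\[
\max\{u_J,\ 2r\,u_{J_0}/J_0\}\le\frac{u_{J_0}}{4N^2}
\]
of some \(u_j\) with \(J_0\le j\le J\). Hence \(M<1/2+M/2\), a contradiction. Some \(j\le J\) therefore has squared bias at least \(J^{-2\beta}/4\).

*Part (b).* Take \(t=24\sigma^2J^{2r}\in[t_N,1]\). Then \(P_te_j=e_j\), so (A2) holds. The prior and the truth lie on one line, so \(D(u)\le1\) for every \(u\). A Gaussian integral gives
\[
\min_\pi\mathcal C_t(\pi)\le t\big(1+\log(1+1/t)\big).
\]
Theorem 1 with \(a=1\) and \(\eta^2=Ct\log(1/\sigma)\) gives the stated bound. ∎
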